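# A SHORT DETERMINISTIC PROOF OF CONSTANT-FACTOR APPROXIMATION FOR $W_p$ OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider two probability distributions on $n$ points of a metric space of spread $\Delta$, with probabilities of bit length $\log U$. Agarwal, Chubet, Raghvendra, and Yao showed that, for every $p\in[1,\infty]$, a randomized algorithm finds a $(4+\varepsilon)$-approximate $W_p$ transport plan in $O(n^2+(n^{3/2}\varepsilon^{-1}\log\Delta\log n)^{1+o(1)}\log U)$ time. We give a simpler proof. Cut one support into about $\sqrt n$ arbitrary blocks, join each point of the other support to its nearest point in every block, and solve one minimum-cost flow problem. The proof uses no sampling, no clusters at multiple scales, and no separate search for $p=\infty$. It also makes the algorithm deterministic and lowers the factor to $3+\varepsilon$.

## 1 INTRODUCTION

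Fix finite subsets $A,B$ of a metric space $(X,\mathsf d)$, put $n=|A|+|B|$, and let $\mu$ and $\nu$ be probability distributions with supports $A$ and $B$. By a *transport plan* we mean a nonnegative function $\sigma$ on $A\times B$ with marginals $\mu$ and $\nu$. Its cost for a finite exponent $p\ge1$, and its limiting cost, are

$$w_p(\sigma)=\Big(\sum_{a,b}\sigma(a,b)\,\mathsf d(a,b)^p\Big)^{1/p},\qquad w_\infty(\sigma)=\lim_{p\to\infty}w_p(\sigma)=\max_{\sigma(a,b)>0}\mathsf d(a,b).$$

The least value of $w_p$ over all plans is $W_p(\mu,\nu)$. A plan is *$\alpha$-approximate* if its cost is at most $\alpha W_p(\mu,\nu)$. The *spread* $\Delta$ is the largest distance in $A\cup B$ divided by the smallest nonzero one.

An optimal plan for finite $p$ is a minimum-cost flow in the complete bipartite graph. The solver of Chen et al. (2022), its deterministic version (van den Brand et al. (2023)), and the recent solver of Wice (2026) come close to quadratic time on this graph, but their bounds do not reach $O(n^2)$. Tree embeddings give $O(\log n)$-approximations for $p=1$ (Charikar (2002)) and for fixed $p\ge2$ (Lahn et al. (2025)).

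Agarwal et al. (2026, Theorem 1.1) obtained the factor $4+\varepsilon$ for all $p\in[1,\infty]$, with the running time quoted in the abstract holding with probability at least $1-1/n$. They sample centers, form Voronoi clusters at $O(\varepsilon^{-1}\log\Delta)$ radii, bound the overlap of the clusters by tail estimates, and attach two Steiner vertices to each cluster. They then compute a minimum-cost flow for finite $p$, and run a binary search with maximum flows for $p=\infty$. Later, Andoni et al. (2026) reduced $W_p$ to minimum-cost flow through randomized multiscale spanners with few hops. Their aim is subquadratic time given a nearest-neighbor oracle, and their approximation factor is stated up to a constant.

**Our results.** We prove the following statement, which implies the theorem of Agarwal et al.

**Theorem 1.1.** *For every $p\in[1,\infty]$ and $\varepsilon\in(0,1]$, a $(3+\varepsilon)$-approximate $W_p$ transport plan between $\mu$ and $\nu$ can be computed deterministically in*
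$$O\big(n^2+n^{3/2+o(1)}\,\varepsilon^{-1}\log\Delta\,\log U\big)$$
*time. The bound does not depend on $p$.*

Section 2 replaces the complete bipartite graph by a graph with $O(n^{3/2})$ edges at the price of a factor $3$. Its analysis needs only the triangle inequality and the convexity of $t^p$. Section 3 rounds the edge costs to integers whose bit length is bounded independently of $p$. Agarwal et al. do not discuss this step, although their costs can have about $p\log\Delta$ bits. Here it also disposes of the case $p=\infty$.

The ingredients have earlier sources. Arbitrary blocks, with one nearest-neighbor edge per block, come from the distributed $3$-spanner of Grossman & Parter (2017, Lemmas 3.1 and 3.4), who credit a similar idea to Derbel et al. (2007). Our graph is a directed metric version of that spanner. Randomized two-hop metric spanners are implicit in Thorup & Zwick (2005), as noted by Filtser (2022). Computing $W_p$ by a flow on a sparse graph with short paths is the approach of Agarwal et al. (2026) and Andoni et al. (2026). Encoding lexicographic and bottleneck objectives by geometrically growing costs is classical (Burkard & Rendl (1991); Kozen (2009)). Our contribution is to combine these ideas into a short proof for all $p$.

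**Model of computation.** Looking up a distance takes unit time, as does arithmetic on distances, including powers, logarithms, and rounding. Logarithms in time bounds are taken to be at least $1$. The probabilities are given as integer multiples of $1/M$, for an integer $M\le(nU)^{O(1)}$.

The last convention needs a comment. Agarwal et al. describe $\log U$ as the bit length of the probabilities in their introduction, and $U$ as the ratio of the largest to the smallest probability in their theorem. Their proof passes the probabilities to an integer flow solver and charges a factor $\log U$, so it relies on the bit-length meaning. We do the same. For probabilities of unbounded precision, neither proof bounds the solver's time by the ratio alone. All three lemmas below hold for arbitrary real probabilities.

## 2 DISTANCE APPROXIMATION BY BLOCKS

**The block graph.** Let $k=\lceil\sqrt n\,\rceil$. Partition $A$ arbitrarily into at most $k$ nonempty *blocks* of at most $k$ points each. The directed graph $G$ has three disjoint layers of vertices: $A$, a copy $A'=\{x':x\in A\}$, and $B$. Each edge $e$ has a length $\ell(e)$ and a weight $\lambda(e)$, as follows.

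(i) For all $a,x$ in a common block, including $a=x$, there is an edge $a\to x'$ of length $\mathsf d(a,x)/2$ and weight $2$.

(ii) For each $b\in B$ and each block, choose one point $x$ of the block nearest to $b$. There is an edge $x'\to b$ of length $\mathsf d(x,b)$ and weight $1$.

The graph has at most $2n$ vertices and $m\le k|A|+k|B|=O(n^{3/2})$ edges. One scan of $A$ for each $b$ finds the nearest points, so $G$ is built in $O(n^2)$ time.

**Block-induced distance.** Each pair $(a,b)\in A\times B$ is joined by exactly one directed path $a\to x'\to b$, where $x$ is the point chosen for $b$ in the block of $a$. If $e_1,e_2$ are its first and second edges and $1\le p<\infty$, put

$$D_p(a,b)=\Big(\tfrac23\,\ell(e_1)^p+\tfrac13\,\ell(e_2)^p\Big)^{1/p}.$$

**Lemma 2.1.** $D_p(a,b)\le\mathsf d(a,b)\le3D_p(a,b)$.

*Proof.* Since $a$ lies in the block from which $x$ was chosen, $\mathsf d(x,b)\le\mathsf d(a,b)$. Hence $\mathsf d(a,x)\le\mathsf d(a,b)+\mathsf d(b,x)\le2\,\mathsf d(a,b)$. Both edges thus have length at most $\mathsf d(a,b)$, which gives the first inequality. The second follows from the triangle inequality and the convexity of $t^p$:
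$$\mathsf d(a,b)\le\mathsf d(a,x)+\mathsf d(x,b)=3\Big(\tfrac23\ell(e_1)+\tfrac13\ell(e_2)\Big)\le3D_p(a,b).\qquad\square$$

**Plans and flows.** A *flow* is a nonnegative function $f$ on the edges of $G$ that sends $\mu(a)$ out of each $a\in A$, delivers $\nu(b)$ to each $b\in B$, and is conserved at each vertex of $A'$. Define

$$L_p(f)=\Big(\tfrac13\sum_e f(e)\,\lambda(e)\,\ell(e)^p\Big)^{1/p},\qquad L_\infty(f)=\lim_{p\to\infty}L_p(f)=\max_{f(e)>0}\ell(e).$$

A plan $\sigma$ induces a flow $f_\sigma$, obtained by sending $\sigma(a,b)$ along the path from $a$ to $b$ for every pair $(a,b)$.

**Lemma 2.2.** *For every plan $\sigma$ and every $p\in[1,\infty]$,*
$$L_p(f_\sigma)\le w_p(\sigma)\le3L_p(f_\sigma).$$
*Moreover, given any flow $f$, the nonzero entries of a plan $\sigma$ with $f_\sigma=f$ can be listed in $O(m)$ arithmetic operations.*

*Proof.* For finite $p$, summing over paths gives $L_p(f_\sigma)^p=\sum_{a,b}\sigma(a,b)D_p(a,b)^p$, so Lemma 2.1 gives both inequalities. They pass to the limit $p=\infty$.

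Given $f$, treat the vertices $x'\in A'$ in turn. While flow remains at $x'$, take edges $a\to x'$ and $x'\to b$ that both have flow remaining. Set $\sigma(a,b)$ to the smaller of the two amounts, and subtract it from both edges. Each step preserves conservation at $x'$ and empties an edge. After at most $m$ steps no flow remains. Then $f_\sigma=f$, and in particular $\sigma$ has marginals $\mu$ and $\nu$. $\square$

## 3 THE ALGORITHM FOR $W_p$

By Lemma 2.2, it remains to minimize $L_p$ approximately over all flows. For edge costs $c$, write $c(f)=\sum_e c(e)f(e)$. We use two published facts about minimum-cost flow.

**Fact 1** (Ahuja et al. (1993), Theorem 9.1). *The residual graph of a flow $f$ contains every edge $e$, at cost $c(e)$, and the reverse of every edge with $f(e)>0$, at cost $-c(e)$. The flow $f$ has minimum cost if and only if no simple directed cycle of this graph has negative cost.*

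**Fact 2** (van den Brand et al. (2023), Theorem 1.1). *Suppose a directed graph has $m$ edges, integer demands and capacities of absolute value at most $M$, and integer costs of absolute value at most $C$. Then an exact minimum-cost flow can be computed deterministically in $m^{1+o(1)}\log M\log C$ time.*

The solver of Chen et al. (2022), which Agarwal et al. use, achieves the same bound with high probability. It suffices for their randomized statement, and we cite the later solver only to obtain determinism.

### 3.1 Integer Costs

Rescale the metric so that the smallest nonzero distance in $A\cup B$ is $2$. (If there is none, the problem is trivial.) Every nonzero edge length now lies in $[1,2\Delta]$. Let $N$ be the power of two with $4n\le N<8n$, and put
$$\gamma=1+\varepsilon,\qquad q=\log_\gamma N=O(\varepsilon^{-1}\log n).$$
Edges of length zero get cost zero. For every other edge, let $j(e)=\lceil\log_\gamma\ell(e)\rceil\ge0$ and

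$$c(e)=\begin{cases}\lambda(e)\,\lceil\ell(e)^p/\varepsilon\rceil&\text{if }p\le q,\\[2pt]\lambda(e)\,N^{j(e)}&\text{if }q<p\le\infty.\end{cases}$$

We have $N^{j(e)}=\gamma^{qj(e)}\le(\gamma\ell(e))^q\le(4\Delta)^q$. In both cases, therefore, the costs are integers bounded by $C=4\varepsilon^{-1}(4\Delta)^q$, and
$$\log C=O(\varepsilon^{-1}\log n\log\Delta).\tag{1}$$

The costs stop depending on $p$ once $p$ exceeds $q$. The next lemma shows that a single flow serves all such exponents.

**Lemma 3.1.** *If $f$ is a minimum-cost flow for $c$, then $L_p(f)\le\gamma L_p(g)$ for every flow $g$.*

*Proof.* Suppose $p\le q$. Since nonzero lengths are at least $1$, every edge satisfies
$$\lambda(e)\ell(e)^p\le\varepsilon\,c(e)\le\gamma\,\lambda(e)\ell(e)^p.$$
Thus $3L_p(f)^p\le\varepsilon c(f)\le\varepsilon c(g)\le3\gamma L_p(g)^p$, and the claim follows from $\gamma^{1/p}\le\gamma$.

Suppose $p>q$. For real $z\ge N$, let $c_z(e)=\lambda(e)z^{j(e)}$ on edges of positive length and $c_z(e)=0$ on the others, so that $c=c_N$. We claim that $f$ has minimum cost for every $c_z$.

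A simple cycle in the residual graph of $f$ has at most $2n$ edges, each of weight at most $2$. Its $c_z$-cost is therefore a polynomial $P(z)$ with integer coefficients whose absolute values sum to at most $4n\le N$. If $P$ is nonzero and has degree $t$, then its leading term has absolute value at least $z^t$, while its other terms together have absolute value at most $(N-1)z^{t-1}<z^t$. So $P(z)$ has the same sign for all $z\ge N$. Fact 1 gives $P(N)\ge0$, and hence $P(z)\ge0$. Applying Fact 1 to $c_z$ proves the claim.

Now take any finite $r\ge q$, and let $z=\gamma^r\ge N$. Since $\ell(e)\le\gamma^{j(e)}\le\gamma\ell(e)$ on edges of positive length,
$$3L_r(f)^r\le c_z(f)\le c_z(g)\le3\gamma^rL_r(g)^r.$$
That is, $L_r(f)\le\gamma L_r(g)$. Take $r=p$ if $p$ is finite, and let $r\to\infty$ otherwise. $\square$

### 3.2 Proof of Theorem 1.1

**Algorithm.** Build $G$ and the costs $c$. Apply Fact 2 with supplies $M\mu(a)$, demands $M\nu(b)$, and capacity $M$ on every edge. This instance is feasible because every plan induces a flow. The capacities exclude no flow, because $G$ is acyclic and the total supply is $M$. Divide the solution by $M$ to get a minimum-cost flow $f$, and return the plan $\sigma$ with $f_\sigma=f$ given by Lemma 2.2.

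**Accuracy.** Let $\sigma^*$ be an optimal plan for $W_p$. By Lemmas 2.2 and 3.1,
$$w_p(\sigma)\le3L_p(f)\le3\gamma L_p(f_{\sigma^*})\le3\gamma\,w_p(\sigma^*)=(3+3\varepsilon)\,W_p(\mu,\nu).$$

**Efficiency.** Finding the smallest distance and building $G$ take $O(n^2)$ time. Writing down the costs takes $O(m\log C)$ time; for $p>q$ the nonzero costs are powers of two. Recovering $\sigma$ takes $O(m)$ operations. Since $m=O(n^{3/2})$ and $\log M=O(\log n+\log U)$, equation (1) bounds the single call to the solver by
$$m^{1+o(1)}\log M\log C\le n^{3/2+o(1)}\,\varepsilon^{-1}\log\Delta\,\log U.$$
Running the algorithm with $\varepsilon/3$ in place of $\varepsilon$ proves Theorem 1.1. $\square$

## REFERENCES

Pankaj K. Agarwal, Oliver Chubet, Sharath Raghvendra, and Keegan Yao. A scalable constant-factor approximation algorithm for $W_p$ optimal transport. In *Proc. ICLR*, 2026.

Ravindra K. Ahuja, Thomas L. Magnanti, and James B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

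Alexandr Andoni, Manuel Paez, Krish Singal, and Tian Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

Jan van den Brand, Li Chen, Rasmus Kyng, Yang P. Liu, Richard Peng, Maximilian Probst Gutenberg, Sushant Sachdeva, and Aaron Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proc. FOCS*, 2023. arXiv:2309.16629.

Rainer E. Burkard and Franz Rendl. Lexicographic bottleneck problems. *Operations Research Letters*, 10(5):303–308, 1991.

Moses S. Charikar. Similarity estimation techniques from rounding algorithms. In *Proc. STOC*, pp. 380–388, 2002.

Li Chen, Rasmus Kyng, Yang P. Liu, Richard Peng, Maximilian Probst Gutenberg, and Sushant Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, pp. 612–623, 2022.

Bilel Derbel, Cyril Gavoille, and David Peleg. Deterministic distributed construction of linear stretch spanners in polylogarithmic time. In *Proc. DISC*, 2007.

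Arnold Filtser. Labeled nearest neighbor search and metric spanners via locality sensitive orderings. arXiv:2211.11846, 2022.

Ofer Grossman and Merav Parter. Improved deterministic distributed construction of spanners. In *Proc. DISC*, 2017. arXiv:1708.01011.

Dexter Kozen. Lexicographic flow. Manuscript, Cornell University, 2009.

Nathaniel Lahn, Sharath Raghvendra, Emma Saarinen, and Pouyan Shirzadian. Scalable approximation algorithms for $p$-Wasserstein distance and its variants. In *Proc. ICML*, pp. 32188–32205, 2025.

Mikkel Thorup and Uri Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1):1–24, 2005.

Alex Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
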